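# Lower Bounds at a Single Density for Biased Data in Sobolev Spaces

Claude

*Autonomous unpublished manuscript*

**Keywords:** Individual Lower Bound, Series Test, Density Estimation, Biased Data, Sobolev Spaces.

**Abstract.** We study the $L_p$ risk for estimating a compactly supported density in a nondegenerate ball of $W_r^N$ from i.i.d. biased observations. Here $1\le r,p<\infty$, $N>1/r$, and the biasing function is known and bounded away from zero and infinity. In the minimax lower bound of Wang and Zhou, the unfavourable density changes with the sample size. We determine all rates that every sequence of estimators must suffer at one fixed density for all large sample sizes. They are characterized by the convergence of an explicit series. The series changes form at $p=(2N+1)r$ and, when $r>2$, also at $p=4N+2$. The minimax lower bound corresponds to a series with one term.

## Introduction

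Let $X$ have an unknown density $f$ on $\mathbb R$. Under biased sampling, the data $Y_1,Y_2,\dots$ are i.i.d. with density $f^Y=gf/\mu$, where $g$ is known and $\mu=\int gf$. This happens when the chance of entering the sample depends on the value measured, as when a survey catches long hospital stays more often than short ones. An estimator $\hat f_n$ uses $Y_1,\dots,Y_n$, and its risk is $R_n(f)=E_f\|\hat f_n-f\|_p$.

For $g$ bounded away from zero and infinity, $1\le r,p<\infty$ and $N>1/r$, Wang and Zhou [1] prove that every estimator satisfies
$$\sup_{f\in\tilde W_r^N(A,L)}R_n(f)\gtrsim\max\Big\{\Big(\frac{\ln n}{n}\Big)^{\frac{N-1/r+1/p}{2(N-1/r)+1}},\ n^{-\frac N{2N+1}}\Big\}.\tag{1}$$
These rates are familiar from unbiased models [2, 3, 4]. For biased data, upper bounds are given by Efromovich [5], Chesneau [6], and Wang, Wang and Zhou [7].

The order of (1) cannot be raised. But (1) allows a different density for each $n$, whereas a growing sample comes from one density, and Brown, Low and Zhao [8] show that nonparametric estimators can be superefficient at every point of a class. Lower bounds at a fixed distribution were studied by Birgé [9] and by Antos, Györfi and Kohler [10], and generic ones by Fraysse [11]. For smoothness classes, the results of this kind known to us hold along a subsequence of sample sizes or identify only the exponent of $n$. Maxiset theory [12] describes the risk at fixed functions, but for a given procedure.

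Under the assumptions of [1], we give a necessary and sufficient condition for a rate to be a lower bound at a single density for all large $n$. The lower half of our theorem contains (1). The upper half gives estimators that attain (1) and whose normalized risks also obey a summability bound, uniformly over the ball. To our knowledge the criterion is new even for $g\equiv1$. We do not seek sharp multiplicative constants.

Several tools are borrowed. Superposing random perturbations of many scales follows [9, 10], and Fano's lemma is replaced by a strong converse in the spirit of [13]. We confine the noise to a fixed set as in [2, 14], and use the level-dependent thresholds of [4] as a benchmark. Thresholding guided by a tree of coefficients appears, for example, in [15].

## Preliminaries

Throughout, $N\in\mathbb N^+$, $1\le r,p<\infty$, $N>1/r$, and $g$ is measurable with $0<g_1\le g\le g_2<\infty$. The ball $\mathcal F=\tilde W_r^N(A,L)$ consists of the densities $f\in W_r^N(\mathbb R)$ that are supported in an interval of length at most $A$ and satisfy $\|f^{(N)}\|_r\le L$. It is empty for small $L$. We assume it is *nondegenerate*: some $f_0\in\mathcal F$ has $\|f_0^{(N)}\|_r<L$.

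The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $N,r,p,A,L,g_1,g_2$ and on fixed auxiliary parameters. Put
$$\alpha=\frac N{2N+1},\qquad \sigma=N+\frac12-\frac1r>\frac12,\qquad \theta=\frac{N-1/r+1/p}{\sigma}.$$
We distinguish three cases.

| Case | Range | $\rho_n$ | $\Psi(x)$ |
|---|---|---|---|
| 1 | $p\ge(2N+1)r$ | $(\ln n/n)^{\theta/2}$ | $x^q$, where $q=p\,\frac{(2N+1)r-2}{p-2}$ |
| 2 | $p<(2N+1)r$ and $p<4N+2$ | $n^{-\alpha}$ | $x^{4N+2}$ |
| 3 | $4N+2\le p<(2N+1)r$ | $n^{-\alpha}$ | $x^p/\ln^{\alpha p}(e+1/x)$ |

In each case $\rho_n$ has the order of the right side of (1). The function $\Psi$ is increasing, with $\Psi(0)=0$, $\Psi(2x)\lesssim\Psi(x)$, and $\Psi(tx)\le t\Psi(x)$ for $0\le t\le1$. In Case 1,
$$0<\theta<1,\qquad r<q\le p,\qquad(1-\theta)q=r,\qquad \tfrac12-\tfrac1p=(1-\theta)\sigma.$$

The *$\eta$-envelope* of a nonnegative sequence $(b_j)$ is $\bar b_i=\sup_j2^{-\eta|i-j|}b_j$, $i\in\mathbb Z$. It dominates $b$, its consecutive terms differ by a factor of at most $2^\eta$, and $\|\bar b\|_{\ell_s}\lesssim\|b\|_{\ell_s}$.

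We use Rosenthal's inequality [16]: for independent centred variables and $s\ge2$,
$$E\Big|\sum X_i\Big|^s\le C_s\Big(\sum E|X_i|^s+\big(\sum EX_i^2\big)^{s/2}\Big).$$
For independent symmetric variables and $1\le s\le2$, one has $E|\sum X_i|^s\le\sum E|X_i|^s$.

**An expansion.** For $f\in\mathcal F$ put $F=f/\mu$. Then $\|F^{(N)}\|_r\lesssim1$, and Taylor's formula gives $\|F\|_\infty\lesssim1$. Let $m=N$ in Case 1, and $m=N+1$ otherwise.

For $j\ge0$ and $l\in\mathbb Z$, identify $I=(j,l)$ with $[l2^{-j},(l+1)2^{-j})$ and call $j$ its level. Let $I^*$ be the concentric interval that is $2m+1$ times as long. Define
$$\psi_{0,l}=1_{(0,l)},\qquad \psi_{j,l}=2^{j/2}\sum_{i=0}^m(-1)^{m-i}\binom mi1_{(j,l+i)}\quad(j\ge1),\qquad\beta_I=\int F\psi_I .$$
At most $C2^j$ intervals $I^*$ of level $j$ meet the support of $F$. The following construction is a form of average interpolation [17].

**Lemma 1.** There are functions $\omega_I$, independent of $F$, with $|\omega_I|\lesssim|I|^{-1/2}1_{I^*}$ and $F=\sum_{j\ge0}\sum_l\beta_{j,l}\omega_{j,l}$ in $L_p$.

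*Proof.* On $(j,l)$, let $Q_jF$ be the polynomial of degree less than $m$ that has the same integrals as $F$ over $(j,l),\dots,(j,l+m-1)$. Since $F$ is continuous with compact support, $Q_jF\to F$ in $L_p$. The function $Q_0F$ supplies the terms of level $0$.

On $(j,l)$, the difference $Q_jF-Q_{j-1}F$ depends linearly on the integrals of $F$ over the $2m$ intervals of level $j$ starting at $(j,2\lfloor l/2\rfloor)$. If the $m$-th differences of these integrals vanish, they are the integrals of one polynomial of degree less than $m$, and $Q_jF-Q_{j-1}F=0$ on $(j,l)$. So it depends linearly on those differences, which are the numbers $2^{-j/2}\beta_{j,l'}$. Collecting terms gives $\omega_I$, and scaling gives the bound. ∎

For an array $v=(v_I)$ put $\|v\|_*=\big\|\sum_I|v_I||I|^{-1/2}1_{I^*}\big\|_p$. Then $\|\sum v_I\omega_I\|_p\lesssim\|v\|_*$. If $v$ lives on the single level $j$, then $\|v\|_*\asymp2^{j(1/2-1/p)}\|v\|_{\ell_p}$. The next lemma is a version of Temlyakov's inequality; see [12].

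**Lemma 2.** If $|v_I|\le t$ for all $I$ and $0<u<p$, then
$$\|v\|_*^p\lesssim t^{p-u}\sum_I|v_I|^u|I|^{1-p/2}.$$
On a single level this also holds for $u=p$.

*Proof.* For a finite set $S$, the sum $\sum_{I\in S}|I|^{-1/2}1_{I^*}(x)$ is at most a constant times its largest term. Hence $\|1_S\|_*^p\lesssim\sum_S|I|^{1-p/2}$, and this extends to infinite $S$. The part of $v$ with $2^{-i-1}t<|v_I|\le2^{-i}t$ therefore has norm at most $C\big((2^{-i}t)^{p-u}\sum|v_I|^u|I|^{1-p/2}\big)^{1/p}$. Sum over $i\ge0$. ∎

**Summability across levels.** Let $\phi$ be the B-spline obtained by convolving $N+1$ copies of $1_{[0,1)}$. Define
$$y_{j,l}=2^j\!\int F^{(N)}(x)\phi(2^jx-l)\,dx,\qquad\gamma_I=|I||y_I|^r,\qquad b_j(u)=\Big(2^{-j}\sum_l|y_{j,l+1}-y_{j,l}|^u\Big)^{1/u}.$$
Integration by parts gives, for $j\ge1$,
$$2^{j(N+1/2)}\beta_{j,l}=\begin{cases}y_{j,l},&m=N,\\ y_{j,l+1}-y_{j,l},&m=N+1.\end{cases}\tag{2}$$
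In particular, $\gamma_I=|\beta_I|^r|I|^{-\sigma r}$ on these levels in Case 1.

The refinement equation of $\phi$ gives $y_{j,l}=\sum_{i=0}^{N+1}2^{-N-1}\binom{N+1}iy_{j+1,2l+i}$. Iterating it $d$ times,
$$y_{j,l}=\sum_{l'}\pi^{(d)}_{l,l'}\,y_{j+d,l'},\qquad\pi^{(d)}_{l,l'}\ge0,\qquad\sum_{l'}\pi^{(d)}_{l,l'}=1,\qquad\sum_l\pi^{(d)}_{l,l'}=2^{-d}.$$
Call $(j,l)$ a *$d$-th ancestor* of $(j+d,l')$ if $\pi^{(d)}_{l,l'}>0$. This forces $0\le l'-2^dl\le(N+1)(2^d-1)$. So an index has at most $N+1$ such ancestors, and is a $d$-th ancestor of at most $(N+1)2^d$ indices.

Call an index $I$ of level at least $d$ *$d$-fresh* if $\gamma_I\ge2\sum\gamma_{I'}$, where the sum is over its $d$-th ancestors.

**Lemma 3.** Uniformly in $f\in\mathcal F$:

(a) $\sum_l\gamma_{j,l}\lesssim1$ for every $j$.

(b) $\sum_{I\ d\text{-fresh}}\gamma_I\lesssim d$ for every $d\ge1$.

(c) $\sum_{j\ge1}b_j(u)^2\lesssim1$ if $0<u<\min(r,2)$.

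(d) $\sum_{j\ge1}b_j(u)^u\lesssim1$ if $2\le u\le r$.

*Proof.* We use a convexity argument familiar from martingale theory. Let $\Phi\ge0$ be convex with $\Phi(0)=0$, and put $V_j=2^{-j}\sum_l\Phi(y_{j,l})$. The integer translates of $\phi$ are probability densities and sum to one. So Jensen's inequality gives $V_j\le\int\Phi(F^{(N)})$. Moreover,
$$V_{j+d}-V_j=2^{-j}\sum_l\Big[\sum_{l'}\pi^{(d)}_{l,l'}\Phi(y_{j+d,l'})-\Phi(y_{j,l})\Big],\tag{3}$$
and every bracket is nonnegative.

Taking $\Phi(y)=|y|^r$ gives (a). For (b), use the same $\Phi$. Let $S$ be the set of $d$-fresh indices of level $j+d$, and $S'$ the set of their $d$-th ancestors. Keeping only the brackets indexed by $S'$,
$$V_{j+d}-V_j\ge\sum_S\gamma_I-\sum_{S'}\gamma_I\ge\tfrac12\sum_S\gamma_I.$$
Summing over $j$ proves (b).

Now take $d=1$, and let $o_l$ be the diameter of $\{y_{j+1,2l+i}:0\le i\le N+1\}$. Then $b_{j+1}(u)^u\le2^{-j}\sum_lo_l^u$. For (d), take $\Phi(y)=|y|^u$. Since $\Phi(y)\ge\Phi(\bar y)+\Phi'(\bar y)(y-\bar y)+c|y-\bar y|^u$ for $u\ge2$, the $l$-th bracket is at least $c\,o_l^u$. Summing (3) over $j$ proves (d).

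For (c), put $a=r(2-u)/u$ and define $\Phi$ by $\Phi''(y)=(1+|y|)^{-a}$ and $\Phi(0)=\Phi'(0)=0$. Since $a+r-1>1$, we have $|\Phi'(y)|\lesssim(1+|y|)^{r-1}$. Thus $\int\Phi(F^{(N)})\lesssim1$. The $l$-th bracket is at least $c\,o_l^2\Theta_l^{-a}$, where $\Theta_l=1+\max_i|y_{j+1,2l+i}|$. Apply Hölder's inequality over the at most $C2^j$ indices with $o_l\ne0$, and then (a):
$$b_{j+1}(u)^u\le\Big(2^{-j}\sum o_l^2\Theta_l^{-a}\Big)^{u/2}\Big(2^{-j}\sum\Theta_l^r\Big)^{1-u/2}\lesssim(V_{j+1}-V_j)^{u/2}.$$
This proves (c). ∎

**Lemma 4 (Jawerth's embedding, [18]).** If $1<r<u<\infty$, then $W_r^N(\mathbb R)\subset B_{u,r}^{N-1/r+1/u}(\mathbb R)$ continuously. Thus, with $\Delta^N_h$ the $N$-th difference of step $h$,
$$\sum_{j\ge1}\big(2^{j(N-1/r+1/u)}\|\Delta^N_{2^{-j}}F\|_u\big)^r\lesssim\|F\|_{W_r^N}^r.$$

In Case 1, $\beta_I=2^{j/2}\int_I\Delta^N_{2^{-j}}F$. So Lemma 4 and Hölder's inequality give
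$$\sum_{j\ge1}\big(2^{j\sigma}\|\beta_{j,\cdot}\|_{\ell_u}\big)^r\lesssim1\qquad(1<r<u<\infty).\tag{4}$$

**The noise.** Let $n=2^k$ with $k$ large, and put
$$\varepsilon=n^{-1/2},\qquad\tau=K\varepsilon\sqrt k,\qquad j_*=\lfloor k/(4N+2)\rfloor,\qquad J=\lfloor\log_2(n/k)\rfloor.$$
Call the levels $j_*<j\le J$ the *middle levels*. Let
$$\hat\beta_I=\frac1n\sum_{i=1}^n\frac{\psi_I(Y_i)}{g(Y_i)},\qquad z_I=\hat\beta_I-\beta_I.$$
On levels $j\le J$, the summands have mean $\beta_I$, bounded second moment, and absolute value at most $C\sqrt{n/k}$. Bernstein's inequality gives
$$P(|z_I|>x\varepsilon)\le2\exp\Big(-\frac{cx^2}{1+x/\sqrt k}\Big).\tag{5}$$
Almost surely, $\hat\beta_I=\beta_I=0$ unless $I^*$ meets the support of $f$.

Let $\mathcal Z$ be the set of finitely supported arrays $v$ on the middle levels such that
$$\sum_l\big(e^{v_{j,l}^2/(K_1\varepsilon)^2}-1\big)\le K_12^j\qquad(j_*<j\le J).$$
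This set is convex. It is also solid: if $v\in\mathcal Z$ and $|v'|\le|v|$ entrywise, then $v'\in\mathcal Z$.

**Lemma 5.** Let $G$ be the event that $|z_I|\le\tau$ on all levels $j\le J$ and that the restriction of $z$ to the middle levels lies in $\mathcal Z$. For every sufficiently large $K$ there is $K_1$ such that $P_f(G^c)\lesssim n^{-2}$ uniformly on $\mathcal F$.

*Proof.* The first condition is handled by (5) and a union bound over at most $Cn$ indices.

For the second, put $X_I=\exp\big(\min(z_I^2,\tau^2)/(K_1\varepsilon)^2\big)-1$ and $s=3(4N+2)$. Temporarily let the number of observations be Poisson with mean $n$, keeping the factor $1/n$. Then (5) still holds, so $EX_I^{2s}\le1$ for large $K_1$. The variables $X_{j,l}$ with $l$ in one residue class modulo $m+1$ are independent, because the corresponding $\psi_{j,l}$ are carried by disjoint intervals. For large $K_1$, the inequalities of Rosenthal and Markov give
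$$P\Big(\sum_lX_{j,l}>K_12^j\Big)\lesssim2^{-js}.$$
The sum over $j>j_*$ is $O(n^{-3})$. Conditioning on exactly $n$ observations multiplies probabilities by at most $C\sqrt n$. ∎

## Main result

Write $\mathcal B_k=\{n:2^k\le n<2^{k+1}\}$ for $k\ge1$.

**Theorem 6.** Let $1\le r,p<\infty$, $N>1/r$ and $0<g_1\le g\le g_2<\infty$, and let $\mathcal F=\tilde W_r^N(A,L)$ be nondegenerate.

(a) There are constants $\kappa_0>0$ and $k_0$ with the following property. For every nonnegative sequence $(\xi_k)$ with $\sum_k\Psi(\xi_k)\le1$ and every sequence of estimators, there is one density $f\in\mathcal F$ such that
$$\sum_{k\ge k_0}\ \sum_{n\in\mathcal B_k}P_f\big(\|\hat f_n-f\|_p<\kappa_0\xi_k\rho_n\big)\le\frac12 .$$
In particular, $R_n(f)\ge\frac12\kappa_0\xi_k\rho_n$ for all $k\ge k_0$ and all $n\in\mathcal B_k$.

(b) There is a sequence of estimators, depending on $N,r,p,A,L$ and $g$, such that
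$$\sup_{f\in\mathcal F}\ \sum_{k\ge1}\Psi\Big(\max_{n\in\mathcal B_k}\frac{R_n(f)}{\rho_n}\Big)<\infty.$$

Taking one $\xi_k$ equal to $1$ and the others zero in (a) gives (1). Part (b) shows that the condition on $(\xi_k)$ cannot be relaxed beyond a constant factor. Its estimators satisfy $\sup_{\mathcal F}R_n\lesssim\rho_n$, including at $p=(2N+1)r$, and also $R_n(f)=o(\rho_n)$ for each $f\in\mathcal F$.

**Corollary 7.** Under the same assumptions, the following are equivalent for any positive sequence $(a_n)$.

(i) $\sum_k\Psi\big(\max_{n\in\mathcal B_k}a_n/\rho_n\big)<\infty$.

(ii) For every sequence of estimators, some $f\in\mathcal F$ has $\liminf_n\|\hat f_n-f\|_p/a_n>0$ almost surely.

(iii) For every sequence of estimators, some $f\in\mathcal F$ has $\liminf_nR_n(f)/a_n>0$.

For example, $a_n=\rho_n(\ln n)^{-b}$ has these properties exactly when $b>1/q$ in Case 1, $b>1/(4N+2)$ in Case 2, and $b\ge1/p$ in Case 3.

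**Proof of Theorem 6(a).** Take $k_0\ge4$ and increase the $\xi_k$ if necessary, so that $w_k=\Psi(\xi_k)$ satisfies $k^{-2}\le w_k\le1$ and $\sum_{k\ge k_0}w_k\le2$. Below, $\kappa\le1$ is a small constant and $k_0$ is large. Implied constants do not depend on $\kappa$ or on $(\xi_k)$.

*Construction.* Fix an interval $U$ on which $f_0\ge c>0$, and a nonzero $\chi\in C_c^\infty(0,1)$ with $\int\chi=0$. For each $k\ge k_0$, cut $U$ into $M_kD_k$ equal cells, arranged in $M_k$ groups of $D_k$ cells. In every group choose a cell and a sign uniformly at random, with all choices independent. On each chosen cell place a translated and dilated multiple of $\chi$, with the chosen sign and with $L_2$ norm
$$t_k=\kappa\big(2^{-k}\ln(2D_k)\big)^{1/2}.$$
Let $h_k$ be the sum of these $M_k$ bumps, and let $\Pi$ be the law of all the choices. The following norms are not random:
$$\|h_k\|_2^2=M_kt_k^2,\qquad e_k:=\|h_k\|_p\asymp t_k(M_kD_k)^{1/2}D_k^{-1/p},\qquad B_k:=\|h_k^{(N)}\|_\infty\asymp t_k(M_kD_k)^{N+1/2}.$$
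We choose the integers as follows.

- In Case 1, $M_k=\lceil384\sigma\rceil$ and $D_k=\lceil(w_k^{2/r}2^k/k)^{1/(2\sigma)}\rceil$. Then $\ln D_k\asymp k$, $B_k^r/D_k\asymp\kappa^rw_k$ and $B_k\gtrsim\kappa$.
- In Case 2, $D_k=1$ and $M_k=\lceil(2^kw_k)^{1/(2N+1)}\rceil$. Then $B_k^2\asymp\kappa^2w_k$.
- In Case 3, $D_k=\lceil1/w_k\rceil$ and $M_k=\lceil D_k^{-1}(2^k/\ln(2D_k))^{1/(2N+1)}\rceil$. Then $B_k\asymp\kappa$ and $\ln(2D_k)\asymp\ln(e+1/\xi_k)$.

Substitution shows that $e_k/(\kappa\rho_{2^k})$ has order $w_k^{1/q}$, $w_k^{1/(4N+2)}$ and $w_k^{1/p}\ln^\alpha(2D_k)$, respectively. In all cases, for $k\ge k_0$,
$$e_k\asymp\kappa\,\xi_k\rho_{2^k},\qquad\|h_k\|_\infty\le2^{-ck},\qquad(2D_k)^{-M_k/48}\le4^{-k}.\tag{6}$$
The second bound uses $\sigma>1/2$ in Case 1. The third holds because $D_k\ge2^{k/(4\sigma)}$ in Case 1, while $M_k$ grows exponentially in the other cases.

Put $f=f_0+\sum_{k\ge k_0}h_k$. For large $k_0$, both $f$ and every $f-h_k$ are densities. They equal $f_0$ off $U$ and are at least $f_0/2$ on $U$.

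*Membership in the ball.* For fixed $x$, the variables $h_k^{(N)}(x)$ are independent and symmetric, and $E|h_k^{(N)}(x)|^s\le B_k^s/D_k$. Our choices give $\sum_kB_k^s/D_k\lesssim\kappa^s$ for $s\in\{r,\min(r,2)\}$ in Case 1, and for $s\in\{2,\max(r,2)\}$ otherwise.

By the moment inequalities recalled above, $\sum h_k^{(N)}$ converges in $L_r(\Pi\otimes dx)$ and has norm $O(\kappa)$. Hence $f\in W_r^N$ almost surely, and $E_\Pi\|(f-f_0)^{(N)}\|_r^r\lesssim\kappa^r$. For small $\kappa$,
$$\Pi(f\in\mathcal F)\ge1/2.\tag{7}$$

*The probability of success.* Fix $n\in\mathcal B_k$, condition on all $h_{k'}$ with $k'\ne k$, and put $\bar f=f-h_k$ and $\bar\mu=\int g\bar f$. Since $\bar\mu(2\mu-\bar\mu)\le\mu^2$,
$$\int\frac{(f^Y)^2}{\bar f^Y}=\frac{\bar\mu}{\mu^2}\Big(2\mu-\bar\mu+\int_U\frac{gh_k^2}{\bar f}\Big)\le1+CM_kt_k^2.$$
So under $P_{\bar f}$, the likelihood ratio of $n$ observations has second moment at most $(2D_k)^{2C\kappa^2M_k}$. For small $\kappa$ this is at most $(2D_k)^{M_k/24}$.

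Let $\mathcal A_n=\{\|\hat f_n-f\|_p<e_k/4\}$. Two values of $h_k$ that differ in at least $M_k/4$ groups are at distance at least $e_k/2$. Thus, for fixed data, any two values for which $\mathcal A_n$ occurs agree in more than $3M_k/4$ groups. If $Z$ is binomial with parameters $M_k$ and $1/(2D_k)$, their total probability is at most
$$P(Z\ge3M_k/4)\le(2D_k)^{-3M_k/4}\Big(2-\frac1{2D_k}\Big)^{M_k}\le(2D_k)^{-M_k/12}.$$
Here we applied Markov's inequality to $(2D_k)^Z$, and used $2-1/(2D)\le(2D)^{2/3}$ for integers $D\ge1$.

The Cauchy–Schwarz inequality on the joint space of $h_k$ and the data now gives
$$E_\Pi P_f(\mathcal A_n)\le(2D_k)^{-M_k/48}\le4^{-k}.$$
Hence $E_\Pi\sum_{n\ge2^{k_0}}P_f(\mathcal A_n)\le\sum_{k\ge k_0}2^{-k}\le1/8$. The sum over $n$ exceeds $1/2$ with $\Pi$-probability at most $1/4$. By (7), it is at most $1/2$ for some $f\in\mathcal F$. The first relation in (6) completes the proof. ∎

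**Proof of Theorem 6(b).** For $n\in\mathcal B_k$ we use only the first $2^k$ observations, and for bounded $k$ we take $\hat f_n=0$. So let $n=2^k$ with $k$ large.

*Reduction to the middle levels.* Set $\tilde\beta_I=\hat\beta_I$ for $j\le j_*$ and $\tilde\beta_I=0$ for $j>J$. On the middle levels we shall choose $\tilde\beta_I\in\{0,\hat\beta_I\}$. The estimator is
$$\hat f_n=\hat\mu\sum_I\tilde\beta_I\omega_I,\qquad\hat\mu=\Big(\frac1n\sum_{i=1}^n\frac1{g(Y_i)}\Big)^{-1}\le g_2.$$
Four contributions to its risk are $O(k^{-2}\rho_n)$.

- Replacing $\mu$ by $\hat\mu$ contributes $\|F\|_pE|\hat\mu-\mu|\lesssim n^{-1/2}$.
- Since $\|\hat f_n\|_p\lesssim n$ almost surely, the event $G^c$ contributes $O(n^{-1})$.
- On $G$, the levels $j\le j_*$ contribute $O(\tau2^{j_*/2})=O(\sqrt k\,n^{-\alpha-1/(8N+4)})$.
- By (2) and Lemma 3(a), the levels $j>J$ contribute $O((k/n)^{s'})$, where $s'=N-(1/r-1/p)_+$. In Case 1, $s'=\sigma\theta>\theta/2$. Otherwise $s'>N-2\alpha/r\ge\alpha$.

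Therefore, with the arrays restricted to the middle levels,
$$R_n(f)\lesssim E\big[\|\tilde\beta-\beta\|_*1_G\big]+k^{-2}\rho_n.\tag{8}$$
Since $\Psi(x+x')\lesssim\Psi(x)+\Psi(x')$ and $\sum\Psi(k^{-2})<\infty$, we may treat terms separately and discard those of order $k^{-2}\rho_n$.

*Case 1.* Write $\tau_k=\tau$, so that $\rho_n\asymp\tau_k^\theta$, and introduce a lower threshold $\lambda_k=K\varepsilon\sqrt{\ln k}$. The *family* of a middle-level index $I$ consists of $I$ and its $d$-th ancestors for $d\le\log_2k$. For large $k$, all members have level at least $1$.

Flag $I$ if some member $I'$ of its family has $|\hat\beta_{I'}|>2\tau_k$. Keep $\hat\beta_I$ exactly when $I$ is flagged and $|\hat\beta_I|>2\lambda_k$.

Define two nonrandom sets of middle-level indices:

- $S_k$ contains $I$ if some member of its family has $|\beta_{I'}|>\tau_k$.
- $\mathcal H_k$ contains $I$ if $|\beta_I|>\lambda_k$ and every member of its family has $|\beta_{I'}|\le3\tau_k$.

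On $G$, flagged indices lie in $S_k$, and unflagged indices with $|\beta_I|>\lambda_k$ lie in $\mathcal H_k$. Separating $|z_I|\le\lambda_k$ from $|z_I|>\lambda_k$ for flagged indices, we get
$$|\tilde\beta_I-\beta_I|\le3|z_I|1\{|z_I|>\lambda_k\}1_{S_k}(I)+|\beta_I|1_{\mathcal H_k}(I)+3\min(|\beta_I|,\lambda_k).\tag{9}$$

*First term of (9).* By Lemma 3(a), level $j\ge1$ has at most $C(2^{j\sigma}\tau_k)^{-r}$ indices with $|\beta_I|>\tau_k$. This count is an integer and $(1-\theta)p\ge r$, so it is also at most $C(2^{j\sigma}\tau_k)^{-(1-\theta)p}$. The sum of $|I|^{1-p/2}$ over these indices is thus $O(\tau_k^{(\theta-1)p})$. Passing to descendants, the same sum over one level of $S_k$ is $O(k^{p/2}\tau_k^{(\theta-1)p})$.

By (5) and Cauchy–Schwarz, $E|z_I|^p1\{|z_I|>\lambda_k\}\lesssim\varepsilon^pk^{-cK^2}$ for large $k$, with $c$ independent of $K$. There are at most $k$ levels. So the expected norm of the first term is at most
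$$Ck^{3/2-cK^2/p}\,\varepsilon\,\tau_k^{\theta-1}\lesssim k^{-2}\rho_n$$
once $K$ is fixed large enough.

*A bound for the other two terms.* Choose $u<p$ with $\zeta=uq/p-r>0$. Lemma 2 and $q/p\le1$ give, for any $t>0$ and any set $S$ of middle-level indices,
$$\Big(\frac{\|\min(|\beta|,t)1_S\|_*}{t^\theta}\Big)^q\lesssim t^r\sum_{I\in S}\min\Big(1,\frac{|\beta_I|}t\Big)^{r+\zeta}|I|^{-\sigma r}=\sum_{I\in S}\gamma_I\min\Big\{\Big(\frac t{|\beta_I|}\Big)^r,\Big(\frac{|\beta_I|}t\Big)^\zeta\Big\}.\tag{10}$$
Terms with $\beta_I=0$ are omitted. Note that $\tau_k$ and $\lambda_k$ decrease geometrically in $k$.

*Second term of (9).* For $I\in\mathcal H_k$, let $d\ge1$ be the least integer with
$$3\tau_k2^{-d\sigma}\le(2N+2)^{-1/r}|\beta_I|.$$
Then $|\beta_I|/\tau_k\asymp2^{-d\sigma}$. Since $\tau_k/\lambda_k\le\sqrt k$ and $2\sigma>1$, we have $d\le\log_2k$ for large $k$. Each $d$-th ancestor $I'$ therefore belongs to the family of $I$, and satisfies $\gamma_{I'}\le\gamma_I/(2N+2)$. Hence $I$ is $d$-fresh.

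A given pair $(I,d)$ arises for a bounded number of $k$. By (10) with $t=3\tau_k$, and by Lemma 3(b),
$$\sum_k\Big(\frac{\|\beta1_{\mathcal H_k}\|_*}{\tau_k^\theta}\Big)^q\lesssim\sum_{d\ge1}2^{-d\sigma\zeta}\sum_{I\ d\text{-fresh}}\gamma_I\lesssim\sum_{d\ge1}d\,2^{-d\sigma\zeta}\lesssim1.$$

*Third term of (9).* Let $U_k=\|\min(|\beta|,\lambda_k)\|_*$, taken over the middle levels.

First suppose $\theta q>2$. Middle levels satisfy $j\le k$, so $(\lambda_k/\tau_k)^2\lesssim\ln(2j)/j$. Apply (10) with $t=\lambda_k$, sum over $k$ first, and use Lemma 3(a):
$$\sum_k\Big(\frac{U_k}{\tau_k^\theta}\Big)^q\lesssim\sum_{j\ge1}\Big(\frac{\ln2j}j\Big)^{\theta q/2}\sum_l\gamma_{j,l}\lesssim1.$$
Since $\theta q=q-r$, this covers $p=(2N+1)r$, where $q-r=2Nr>2$. It also covers $r=1$, where $N\ge2$ and $q-r>2N-2\ge2$.

It remains to treat $r>1$ and $p>(2N+1)r$. Now choose $u$ with $r<u<(1-\theta)p$. Let $(s_j)$ be the $\frac14$-envelope of $(2^{j\sigma}\|\beta_{j,\cdot}\|_{\ell_u})_{j\ge1}$. By (4), $\sum s_j^r\lesssim1$. Here and below, an envelope that vanishes identically leaves nothing to prove.

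Put $x_{jk}=2^{-j\sigma}s_j/\lambda_k$. For $v=u$ and for $v=p$, Lemma 2 bounds the contribution of level $j$ to $U_k$ by
$$C2^{j(1-\theta)\sigma}\lambda_k\,x_{jk}^{v/p}=C\lambda_k^\theta\,s_j^{1-\theta}\,x_{jk}^{v/p-(1-\theta)}.$$
The last exponent is negative for $v=u$ and positive for $v=p$. So for some $\eta>0$,
$$U_k\lesssim\lambda_k^\theta\sum_js_j^{1-\theta}\min(x_{jk},x_{jk}^{-1})^\eta.$$
The numbers $x_{jk}$ decrease geometrically in $j$ and increase geometrically in $k$. Thus the matrix $\min(x_{jk},x_{jk}^{-1})^\eta$ has bounded row and column sums, and is bounded on $\ell_q$. As $\lambda_k\le\tau_k$, we obtain $\sum_k(U_k/\tau_k^\theta)^q\lesssim\sum_js_j^r\lesssim1$. This proves Case 1.

*The estimator in Cases 2 and 3.* For a finitely supported array $a$ on the middle levels, define
$$T(a)=\sup\{\|v\|_*:v\in\mathcal Z,\ |v|\le|a|\}.$$
This measures the largest part of $a$ that could be mistaken for noise. It is monotone in $|a|$, and subadditive because $\mathcal Z$ is solid. Since $T(a)\le\|a\|_*$, it is also continuous.

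Consider the finitely many subsets $S$ of the middle-level support of $\hat\beta$ for which $\hat\beta1_{S^c}\in2\mathcal Z$. The full support is one of them. Choose one that minimizes $T(\hat\beta1_S)$, breaking ties by a fixed rule, and put $\tilde\beta=\hat\beta1_S$.

On $G$, keeping exactly the indices with $|\beta_I|\ge|z_I|$ is admissible, and gives an array bounded by $2|\beta|$. Hence $T(\tilde\beta)\le2T(\beta)$. Also $\tilde\beta-\beta=z-\hat\beta1_{S^c}\in3\mathcal Z$. Therefore
$$\|\tilde\beta-\beta\|_*\le3T(\tilde\beta-\beta)\le9T(\beta)\qquad\text{on }G.$$
Write $T_k$ for the nonrandom number $T(\beta)$. By (8), it suffices to bound $\sum_k\Psi(T_k/\rho_{2^k})$.

Let $v\in\mathcal Z$ with $|v|\le|\beta|$, and let $x\ge1$. By the definition of $\mathcal Z$, the entries of level $j$ with $|v_I|>x\varepsilon$ have norm at most $C\varepsilon2^{j/2}e^{-cx^2}$. Taking $x=1$ and counting the other entries shows that the whole level has norm $O(\varepsilon2^{j/2})$.

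Fix a real $i$. Use the latter bound for $j\le i$, and take $x=C\sqrt{1+j-i}$ with a large $C$ for $j>i$. This gives
$$T_k\lesssim\varepsilon2^{i/2}+\Big\|\big(\min\{|\beta_I|,\varepsilon\sqrt{1+j-i}\}\big)_{j>i}\Big\|_*.\tag{11}$$
From here on, the arrays may run over all levels $j\ge1$.

Put $p_0=p/(2N+1)$. For $p_0<u<p$, let $\delta=(N+\frac12)u-\frac p2>0$. Lemma 2 and (2) give
$$\|\min(|\beta_{j,\cdot}|,t)\|_*^p\lesssim t^{p-u}2^{-j\delta}b_j(u)^u.\tag{12}$$

*Case 2.* Choose $p_0<u<\min(r,2,p)$. Let $\bar b$ be the $\eta$-envelope of $(b_j(u))_{j\ge1}$, with $\eta=\min(1,\delta/(2u))$. By Lemma 3(c), $\sum_i\bar b_i^2\lesssim1$. Summing the $p$-th roots of (12) in (11) gives, for integer $i$,
$$T_k\lesssim\varepsilon2^{i/2}\big(1+x_i^{u/p}\big),\qquad x_i=2^{-i(N+1/2)}\bar b_i/\varepsilon.$$
The ratios $x_i/x_{i+1}$ lie in $[2^{N-1/2},2^{N+3/2}]$. So some $i=i(k)$ has $x_i\asymp1$, and each $i$ arises for a bounded number of $k$. For this choice, $T_k\lesssim\rho_{2^k}\bar b_{i(k)}^{1/(2N+1)}$. Hence
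$$\sum_k(T_k/\rho_{2^k})^{4N+2}\lesssim\sum_i\bar b_i^2\lesssim1.$$

*Case 3.* Here $2\le p_0<r$. Choose $p_0<u<\min(r,p)$. For $\nu\in\mathbb Z$ put
$$t_\nu=2^{-\nu/2},\qquad i_\nu=\frac\nu{2N+1},\qquad H_\nu=\Big\|\big(\min\{|\beta_I|,t_\nu\sqrt{1+(j-i_\nu)_+}\}\big)_{j\ge1}\Big\|_*.$$
We claim that
$$\sum_\nu(H_\nu/t_\nu^{2\alpha})^p\lesssim1.\tag{13}$$
We have $H_\nu\le H'_\nu+H''_\nu$, where $H'_\nu=\|\min(|\beta|,t_\nu)\|_*$ and $H''_\nu$ is the norm of the part with $j>i_\nu$. Since $2\alpha p=p-p_0$, Lemma 2 gives
$$\sum_\nu\Big(\frac{H'_\nu}{t_\nu^{2\alpha}}\Big)^p\lesssim\sum_I|I|^{1-p/2}\sum_\nu t_\nu^{p_0-u}\min(|\beta_I|,t_\nu)^u\lesssim\sum_I|I|^{1-p/2}|\beta_I|^{p_0}=\sum_{j\ge1}b_j(p_0)^{p_0}.$$
Next, $t_\nu^{p-u}2^{-i_\nu\delta}=t_\nu^{2\alpha p}$. So (12) and Hölder's inequality over the levels give
$$\sum_\nu\Big(\frac{H''_\nu}{t_\nu^{2\alpha}}\Big)^p\lesssim\sum_\nu\ \sum_{j\ge1,\ j>i_\nu}2^{-(j-i_\nu)\delta/2}b_j(u)^u\lesssim\sum_{j\ge1}b_j(u)^u.$$
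Both right sides are bounded by Lemma 3(d). This proves (13).

Let $(W_\nu)$ be the $\frac12$-envelope of the terms of (13), so that $\sum W_\nu\lesssim1$. Put $\ell_\nu=\log_2(C/W_\nu)$, with $C$ so large that $\ell_\nu\ge2$. Since $|\ell_{\nu+1}-\ell_\nu|\le\frac12$, the consecutive ratios of $2^\nu\ell_\nu$ lie in $[3/2,5/2]$. We can therefore choose $\nu=\nu(k)$ with
$$2^\nu\ell_\nu\le2^k<3\cdot2^\nu\ell_\nu.$$
Each $\nu$ arises at most twice. Moreover $\nu\le k$ and $t_\nu\asymp\varepsilon\sqrt{\ell_\nu}$.

Apply (11) with $i=i_\nu-\ell_\nu$. For $j>i$ we have $\varepsilon\sqrt{1+j-i}\lesssim t_\nu\sqrt{1+(j-i_\nu)_+}$. Hence
$$T_k\lesssim\rho_{2^k}2^{-\ell_\nu/2}+H_\nu\lesssim\rho_{2^k}\,\ell_\nu^\alpha W_\nu^{1/p}.$$
The number $x=\ell_\nu^\alpha W_\nu^{1/p}$ is $O(W_\nu^{1/(2p)})$. Thus $\ln(e+1/x)\gtrsim\ell_\nu$, and so $\Psi(x)\lesssim W_\nu$. We conclude that
$$\sum_k\Psi(T_k/\rho_{2^k})\lesssim\sum_\nu W_\nu\lesssim1.$$
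All bounds are uniform in $f\in\mathcal F$. ∎

**Proof of Corollary 7.** Assume (i). For small $t>0$, the numbers $\xi_k=t\max_{n\in\mathcal B_k}a_n/\rho_n$ satisfy $\sum\Psi(\xi_k)\le1$. Theorem 6(a) and the Borel–Cantelli lemma then give (ii). Fatou's lemma shows that (ii) implies (iii).

Finally, apply (iii) to the estimators of Theorem 6(b). For some $f\in\mathcal F$, the ratio $a_n/R_n(f)$ is bounded for large $n$. Since $\Psi(2x)\lesssim\Psi(x)$, the series in (i) converges. ∎

## References

[1] J. Wang, Y. Zhou. The lower bound of density estimation for biased data in Sobolev spaces.

[2] A. S. Nemirovski. Nonparametric estimation of smooth regression functions. *Soviet J. Comput. Systems Sci.*, 23 (1985) 1-11.

[3] D. L. Donoho, I. M. Johnstone, G. Kerkyacharian, D. Picard. Density estimation by wavelet thresholding. *Ann. Statist.*, 24 (1996) 508-539.

[4] B. Delyon, A. Juditsky. On minimax wavelet estimators. *Appl. Comput. Harmon. Anal.*, 3 (1996) 215-228.

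[5] S. Efromovich. Density estimation for biased data. *Ann. Statist.*, 32 (2004) 1137-1161.

[6] C. Chesneau. Wavelet block thresholding for density estimation in the presence of bias. *J. Korean Statist. Soc.*, 39 (2010) 43-53.

[7] J. Wang, M. Wang, Y. Zhou. Nonlinear wavelet density estimation for biased data in Sobolev spaces. *J. Inequal. Appl.*, 2013, Article 308.

[8] L. D. Brown, M. G. Low, L. H. Zhao. Superefficiency in nonparametric function estimation. *Ann. Statist.*, 25 (1997) 2607-2625.

[9] L. Birgé. On estimating a density using Hellinger distance and some other strange facts. *Probab. Theory Related Fields*, 71 (1986) 271-291.

[10] A. Antos, L. Györfi, M. Kohler. Lower bounds on the rate of convergence of nonparametric regression estimates. *J. Statist. Plann. Inference*, 83 (2000) 91-100.

[11] A. Fraysse. Why minimax is not that pessimistic. *ESAIM Probab. Stat.*, 17 (2013) 472-484.

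[12] G. Kerkyacharian, D. Picard. Thresholding algorithms, maxisets and well-concentrated bases. *Test*, 9 (2000) 283-344.

[13] R. Venkataramanan, O. Johnson. A strong converse bound for multiple hypothesis testing, with applications to high-dimensional estimation. *Electron. J. Stat.*, 12 (2018) 1126-1149.

[14] D. L. Donoho, I. M. Johnstone, G. Kerkyacharian, D. Picard. Wavelet shrinkage: asymptopia? *J. Roy. Statist. Soc. B*, 57 (1995) 301-369.

[15] F. Autin. On the performances of a new thresholding procedure using tree structure. *Electron. J. Stat.*, 2 (2008) 412-431.

[16] H. P. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.*, 8 (1970) 273-303.

[17] D. L. Donoho. Smooth wavelet decompositions with blocky coefficient kernels. In *Recent Advances in Wavelet Analysis*, Academic Press, 1994, 259-308.

[18] B. Jawerth. Some observations on Besov and Lizorkin-Triebel spaces. *Math. Scand.*, 40 (1977) 94-104.
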